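\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\diag}{diag}
\newcommand{\eps}{\varepsilon}
\newcommand{\epsmach}{\varepsilon_{\mathrm{mach}}}

\begin{document}

\title{An Optimal Reorthogonalization Rule for the Incremental\\ Singular Value Decomposition and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
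The left factor computed by Brand's incremental singular value decomposition (SVD) loses orthogonality through roundoff, and Brand asked how often it has to be reorthogonalized. We determine the worst-case number of reorthogonalizations for the unmodified update, up to absolute constants. Let $n$ be the number of columns, $r$ the maximal rank, $\kappa$ the ratio of the Frobenius norm of the data to the truncation tolerance, and $\eps$ the rounding error of one update. For tolerances above the accumulated roundoff level, $N$ reorthogonalizations become necessary when the permitted loss of orthogonality falls below about
\[
\eps\,\frac nN\Bigl(1+\frac{\kappa^2}{N}\Bigr)\Bigl(\frac{\kappa^2}{r}\Bigr)^{(r-2)/N}.
\]
The upper bound is attained by a rule that costs $O(r)$ operations per column and never inspects the basis. The lower bound holds for every rule, under worst-case rounding errors. We also show that the exponential dependence on the rank occurs in actual binary arithmetic: for every backward-stable SVD routine, fewer than $4r$ columns can produce a loss of order $\epsmach\kappa^{2(r-1)}$ at fixed $r$. Projecting by modified Gram--Schmidt does not remove the exponential worst case.
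\end{abstract}

\section{Introduction}\label{sec:intro}

Simulations and sensors often deliver a matrix $U\in\mathbb R^{m\times n}$ one column at a time, in quantities that rule out storing it. Brand's incremental singular value decomposition (SVD)~\cite{Brand02,Brand06} maintains a truncated factorization $U\approx Q\Sigma R^\top$ in this situation. Each new column is orthogonalized against $Q$ by one Gram--Schmidt pass, a small bordered matrix is diagonalized, and negligible components are dropped. The method is a standard tool for subspace tracking and for the proper orthogonal decomposition of simulation data~\cite{Oxberry,Fareed18}.

Rounding errors destroy the orthogonality of $Q$, so implementations reorthogonalize it from time to time. Brand~\cite[p.~28]{Brand06} left open how often this must be done to guarantee a given precision. Implementations rely on a fixed period or on a heuristic test~\cite{Oxberry,Fareed18,Shimabukuro}. Zhang~\cite{Zhang} approached the question by changing the algorithm. He batches the updates that preserve the rank, and he bounds the loss of orthogonality when every other update receives a second Gram--Schmidt pass. For the original update, we know of no rule with a guarantee and no lower bound on the work that a guarantee requires.

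We settle both points. Suppose that the rank is at most $r$, that $\|U\|_F\le\kappa\,\texttt{tol}$, and that one update commits errors of relative size $\eps$. For $a>0$ put
\begin{equation}\label{eq:Phi}
\Phi_a(N)\;=\;a\,\eps\,\frac nN\,\Bigl(1+\frac{\kappa^2}{N}\Bigr)\Bigl(\frac{a\kappa^2}{r}\Bigr)^{(r-2)/N}.
\end{equation}
Our main result (Theorem~\ref{thm:main}) provides absolute constants $c$ and $C$ such that, in order to keep $\|I-Q^\top Q\|_2\le\delta$ along the whole stream,
\begin{align*}
&\text{fewer than $N$ reorthogonalizations suffice} &&\text{if }\delta\ge\Phi_C(N),\\
&\text{at least $N$ are necessary in the worst case} &&\text{if }\delta\le\Phi_c(N).
\end{align*}
The first statement assumes that $\texttt{tol}$ lies above the accumulated roundoff level. It is achieved by a rule that looks only at column norms and singular values. The second applies to every rule, even one that knows $Q^\top Q$ exactly. In particular, up to constant factors and an additive term $O(r\log\kappa)$, the required number of reorthogonalizations is
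\[
\min\Bigl\{n,\;\frac{n\eps}{\delta}+\kappa\sqrt{\frac{n\eps}{\delta}}\Bigr\}.
\]

The loss of orthogonality is usually attributed to the long product of small orthogonal matrices~\cite{Brand06,Zhang}. That effect accounts only for the factor $n/N$ in \eqref{eq:Phi}. The other two factors describe how later columns amplify an error that is already present, and they can be large on very short streams.

Because the lower bound lets an adversary choose the rounding errors, we also prove a result for actual round-to-nearest arithmetic (Theorem~\ref{thm:actual}). Without reorthogonalization, fewer than $4r$ floating-point columns can force
\[
\|I-Q^\top Q\|_2\;\ge\;\epsmach\,(c\kappa^2/r)^{r-1},
\]
which has the same power of $\kappa$ as $\Phi_C(1)$. Finally, the worst case remains exponential in $r$ when the projection uses modified Gram--Schmidt (Proposition~\ref{prop:mgs}).

Section~\ref{sec:background} fixes the update and the error model and reviews earlier analyses. Section~\ref{sec:rule} derives the rule. Section~\ref{sec:count} proves the main theorem, and Section~\ref{sec:examples} gives the two examples.

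\section{Incremental SVD in floating-point arithmetic}\label{sec:background}

\subsection{Notation}

The columns of $U$ are $u_1,\dots,u_n$, and $\tau=\texttt{tol}$ is the truncation tolerance. Vector norms are Euclidean, and $\mathbf e_i$ is a coordinate vector. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A matrix term $O(\eta)$ has Frobenius norm at most $C\eta$. The \emph{orthogonality defect} of $Q$ is
\[
E=Q^\top Q-I .
\]
The weighted algorithm of~\cite{Fareed18} is covered by applying the model below to $W^{1/2}Q$ and $W^{1/2}U$. In that case $\eps$ also depends on the condition number of the weight $W$.

\subsection{The update with truncation}

We use Brand's direct update with both truncation tests, as presented in~\cite{Fareed18,Zhang}, and with a maximal rank $r$, where $2\le r<m$. The state consists of $Q\in\mathbb R^{m\times k}$ and $\Sigma=\diag(\sigma_1,\dots,\sigma_k)$, in decreasing order, starting from $k=0$. The right factor $R$ does not influence this state, and we omit it.

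\paragraph{Projection.} For a new column $u$, compute
\[
d=Q^\top u,\qquad e=u-Qd,\qquad p=\|e\|.
\]

\paragraph{The two branches.} Set
\begin{align*}
\text{(P)}\quad&\widehat Q=Q, && Y=[\,\Sigma\mid d\,], &&\text{if }p<\tau,\\
\text{(E)}\quad&\widehat Q=[\,Q\mid\widetilde e\,],\quad\widetilde e=e/p, && Y=\begin{bmatrix}\Sigma&d\\0&p\end{bmatrix}, &&\text{if }p\ge\tau,
\end{align*}
and compute a thin SVD of $Y$. In branch (E), discard the smallest singular triplet if its singular value is below $\tau$ or if $k=r$. Write the retained triplets as $YV=Z\Sigma_+$. The new state is $Q_+=\widehat QZ$ and $\Sigma_+$.

\paragraph{Reorthogonalization.} After any update, $Q$ may be replaced by an orthonormalized version of itself. As in~\cite[Algorithm~2]{Zhang}, this leaves $\Sigma$ unchanged.

\subsection{The rounding model}\label{sec:model}

From now on $Q,\Sigma,d,e,p,\widetilde e$ denote computed quantities. Rounding errors are called \emph{admissible} if they satisfy the following conditions. The first two are required only for updates that start with $\|E\|_2\le\frac12$.
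\begin{description}
\item[(M1)] $\|d-Q^\top u\|\le\eps\|u\|$, \ $\|e-(u-Qd)\|\le\eps\|u\|$, \ $\bigl|p-\|e\|\bigr|\le\eps\|e\|$, and $\|\widetilde e-e/p\|\le\eps$.
\item[(M2)] The computed singular values are those of $Y+\Delta$, where $\|\Delta\|_2\le\eps\|Y\|_2$. There are exactly orthonormal singular vectors of $Y+\Delta$ with $(Y+\Delta)V=Z\Sigma_+$ and $\|Q_+-\widehat QZ\|_F\le\eps$.
\item[(M3)] A reorthogonalization returns a matrix with $\|E\|_F\le\eps$.
\end{description}
With standard matrix products, a backward-stable SVD and Householder QR, these conditions hold with $\eps$ equal to the unit roundoff $\epsmach$ times a polynomial of low degree in $m$ and $r$; see \cite[Chs.~3 and~19]{Higham} and \cite[Ch.~5]{Demmel}. In Sections~\ref{sec:rule} and~\ref{sec:count} we assume
\begin{equation}\label{eq:standing}
\|U\|_F\le\kappa\tau,\qquad \kappa^2\ge r,\qquad nr\kappa\,\eps\le c_0,
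\end{equation}
where $c_0$ is a small absolute constant. The last condition places the tolerance above the error that can accumulate in the singular values.

\begin{definition}
A \emph{rule} decides after each update whether to reorthogonalize, as an arbitrary function of the computation so far. It \emph{guarantees} $\delta$ if $\|E\|_2\le\delta$ after each decision has been carried out, for all streams of $n$ columns with $\|U\|_F\le\kappa\tau$ and all admissible errors. We write $N_*(\delta)$ for the least worst-case number of reorthogonalizations of such a rule.
\end{definition}

\begin{lem}\label{lem:local}
If $\|E\|_2\le\frac12$ and $\eps\le c_0$, then
\begin{equation}\label{eq:energy}
\tfrac15\|u\|^2\le\|d\|^2+p^2\le2\|u\|^2
\end{equation}
and $E_+=Z^\top\widehat EZ+O(\eps)$. Here $\widehat E=E$ in branch (P), and in branch (E)
\begin{equation}\label{eq:Ehat}
\widehat E=\begin{bmatrix}E&(h-Ed)/p\\(h-Ed)^\top/p&0\end{bmatrix},\qquad\|h\|\le C\eps\|u\|.
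\end{equation}
If the update is performed exactly, then $h$ and the $O(\eps)$ term vanish.
\end{lem}

\begin{proof}
For an exact update,
\begin{equation}\label{eq:exact}
Q^\top e=-Ed,\qquad\|d\|^2+p^2=\|u\|^2+d^\top Ed,
\end{equation}
and $|d^\top Ed|\le\frac34\|u\|^2$. By (M1), the computed quantities satisfy these identities up to $O(\eps\|u\|)$ and $O(\eps\|u\|^2)$, respectively, and $\|\widetilde e\|=1+O(\eps)$. Hence \eqref{eq:energy} holds and $\widehat Q^\top\widehat Q-I=\widehat E+O(\eps)$. Now apply (M2) and $\|\widehat Q\|_2\le2$.
\end{proof}

\subsection{Existing rules and analyses}

Oxberry et al.~\cite{Oxberry} and Fareed et al.~\cite{Fareed18} reorthogonalize when the first and last columns of $Q$ have a large inner product. Shimabukuro~\cite{Shimabukuro} studies fixed periods experimentally. Chahlaoui, Gallivan and Van Dooren~\cite{CGV} study error propagation in a closely related scheme based on classical Gram--Schmidt.

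The closest result is Zhang's~\cite[Theorem~4.1]{Zhang}. With an unconditional second pass and a probabilistic error model, it bounds the loss by a multiple of the number of updates in branch (E). A bound that is linear in the number of updates is also stated there for the one-pass algorithm~\cite[Remark~4.4]{Zhang}. Its derivation uses the second pass, and Theorem~\ref{thm:actual} shows that no such bound holds for one pass in actual arithmetic.

For the QR factorization of $r$ columns with condition number $\kappa$, modified Gram--Schmidt loses orthogonality of order $\eps\kappa$~\cite{Bjorck}. For classical Gram--Schmidt there is a bound of order $\eps\kappa^{r-1}$ due to Kie\l basi\'nski and Schwetlick; see~\cite{CLMO}. Smoktunowicz, Barlow and Langou~\cite{SBL} traced the failure of an $\eps\kappa^2$ bound to the way the diagonal of the triangular factor is computed. The term $d^\top Ed$ in \eqref{eq:exact} is the same effect. Triggering reorthogonalization by a cheap running estimate is an idea from the Lanczos method~\cite{ParlettScott,Simon}.

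\section{The proposed reorthogonalization rule}\label{sec:rule}

This section bounds the loss of orthogonality between two reorthogonalizations (Theorem~\ref{thm:window}) and turns that bound into a rule.

\subsection{The idea}

By \eqref{eq:Ehat}, one update can multiply $\|E\|_2$ by about $\|d\|/p$. Iterating this estimate gives a bound that is exponential in $n$. Two observations avoid this.

\paragraph{Observation 1: amplification requires growth of the singular values.} Put
\[
x=\Sigma^{-1}d,\qquad s=\|x\|^2 .
\]
An exact update multiplies the norm of $\Sigma E\Sigma$ by at most $1+s$. It multiplies the product of the $k$ leading squared singular values by at least $1+s$. That product is bounded, however long the stream is.

\paragraph{Observation 2: a fresh error needs large columns to become harmful.} The scaled defect $\Sigma E\Sigma$ overstates a recent rounding error, since it treats the error as if it had already reached the smallest singular directions. We therefore split $E$ into three parts, carrying zero, one and two factors of $\Sigma^{-1}$. An error passes from one part to the next at a rate proportional to $\|u\|$.

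\subsection{Growth of the singular values}

Set $\theta=4\kappa\eps$. We pad the singular values by $\sigma_i=\tau$ for $k<i\le r$, and write $\sigma_i(t)$ for their values after update $t$. By \eqref{eq:standing}, we may assume $(1-\theta)^{2rn}\ge\frac12$ and $(1+2\theta)^{2n}\le2$.

\begin{lem}\label{lem:sv}
As long as every update starts with $\|E\|_2\le\frac12$, we have, for $t_0\le t$,
\begin{equation}\label{eq:svsize}
\sigma_i(t)\ge\frac\tau2,\qquad\sum_{i=1}^r\sigma_i(t)^2\le5\kappa^2\tau^2,\qquad
\sigma_1(t)^2\le2\sigma_1(t_0)^2+4\sum_{t_0<j\le t}\|u_j\|^2 .
\end{equation}
Moreover, each update satisfies $\|\Delta\|_2\le\theta\tau/2$ and
\begin{equation}\label{eq:volume}
\sigma_i^+\ge(1-\theta)\sigma_i\quad(1\le i\le r),\qquad
\prod_{i=1}^r(\sigma_i^+/\sigma_i)^2\ge(1-\theta)^{2r}(1+s).
\end{equation}
\end{lem}

\begin{proof}
In both the spectral and the Frobenius norm, \eqref{eq:energy} gives $\|Y\|^2\le\|\Sigma\|^2+2\|u\|^2$, and (M2) gives $\|\Sigma_+\|\le(1+\sqrt{r+1}\,\eps)\|Y\|$. Since $(1+\sqrt{r+1}\,\eps)^{2n}\le2$, iteration yields the last inequality in \eqref{eq:svsize} and $\|Y\|_F,\|\Sigma\|_F\le2\kappa\tau$. This proves the bound on $\Delta$. It also proves the middle inequality, because padding contributes at most $r\tau^2\le\kappa^2\tau^2$.

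The leading $k\times k$ block of $YY^\top$ is $\Sigma^2+dd^\top$. By Cauchy interlacing, the exact singular values $\mu_i$ of $Y$ satisfy
\[
\mu_i\ge\sigma_i\quad(i\le k),\qquad\prod_{i\le k}\mu_i^2\ge\det(\Sigma^2+dd^\top)=(1+s)\prod_{i\le k}\sigma_i^2 .
\]
Also $\sigma_i^+\ge\mu_i-\theta\tau/2$ for $i\le k$. A singular value is at least $\tau$ when its index first appears, so it stays above $\tau-n\theta\tau/2\ge\tau/2$. Consequently $\sigma_i^+\ge(1-\theta)\mu_i$ for $i\le k$, while $\sigma_i^+\ge\tau=\sigma_i$ for $i>k$. This proves \eqref{eq:volume}.
\end{proof}

\subsection{Propagation of the defect}

A \emph{splitting} of $E$ is a triple $(A,F,G)$, with $A$ and $G$ symmetric, such that
\begin{equation}\label{eq:split}
E=A+F\Sigma^{-1}+\Sigma^{-1}F^\top+\Sigma^{-1}G\Sigma^{-1}.
\end{equation}

\begin{lem}\label{lem:step}
Consider an update as in Lemma~\ref{lem:sv}, and put $\rho=(1+2\theta)^2(1+s)$.

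\textup{(i)} Every splitting of $E$ gives a splitting of $E_+$ with
\begin{align}
\|A_+\|_F&\le\|A\|_F+C\eps,\label{eq:recA}\\
\|F_+\|_F^2&\le\rho\,\bigl(\|F\|_F^2+C(\|A\|_F+\eps)^2\|u\|^2\bigr),\label{eq:recF}\\
\|G_+\|_F^2&\le\rho^2\bigl(\|G\|_F^2+4\|F\|_F^2\|u\|^2\bigr).\label{eq:recG}
\end{align}

\textup{(ii)} Let $G=\Sigma E\Sigma$. Put $\mathcal G=[I\mid x]^\top G\,[I\mid x]$ in branch (P) and $\mathcal G=\diag(G,-x^\top Gx)$ in branch (E). Then
\begin{gather}
\|\Sigma_+E_+\Sigma_+\|_F\le\rho\|G\|_F+C\eps(\sigma_1^+)^2,\label{eq:scaled}\\
\Sigma_+E_+\Sigma_+=V^\top\mathcal GV+O\bigl(\theta(1+s)\|G\|_F\bigr)+S,\label{eq:identity}
\end{gather}
where $\|S\|_F\le C\eps(\sigma_1^+)^2$ and $|S_{jj}|\le C\eps\sigma_1^+\sigma_j^+$ for all $j$.
\end{lem}

\begin{proof}
\emph{Part (i), branch (P).} By (M2),
\[
P:=\Sigma^{-1}Z\Sigma_+=[I\mid x]V+\Sigma^{-1}\Delta V,\qquad\|\Sigma^{-1}\Delta V\|_2\le\theta,
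\]
so $\|P\|_2^2\le\rho$. By Lemma~\ref{lem:local}, we may take $A_+=Z^\top AZ+O(\eps)$, $F_+=Z^\top FP$ and $G_+=P^\top GP$.

\emph{Part (i), branch (E).} Put $D=\diag(\Sigma,p)$ and $b=F^\top d$. Since $Ed=Ad+Fx+\Sigma^{-1}(b+Gx)$, formula \eqref{eq:Ehat} reads
\[
\widehat E=\diag(A,0)+\widehat FD^{-1}+D^{-1}\widehat F^\top+D^{-1}\widehat GD^{-1},
\]
where
\[
\widehat F=\begin{bmatrix}F&h-Ad-Fx\\0&0\end{bmatrix},\qquad
\widehat G=\begin{bmatrix}G&-(Gx+b)\\-(Gx+b)^\top&0\end{bmatrix}.
\]
Let $L=D^{-1}Y=\bigl[\begin{smallmatrix}I&x\\0&1\end{smallmatrix}\bigr]$. Then $P:=D^{-1}Z\Sigma_+$ satisfies $\|P-LV\|_2\le\theta$. We take
\[
A_+=Z^\top\diag(A,0)Z+O(\eps),\qquad F_+=Z^\top\widehat FP,\qquad G_+=P^\top\widehat GP .
\]
This gives \eqref{eq:recA}. Block multiplication shows that
\begin{gather*}
\widehat FL=\begin{bmatrix}F&h-Ad\\0&0\end{bmatrix},\qquad
\widehat GL=\begin{bmatrix}G&-b\\-(Gx+b)^\top&-(Gx+b)^\top x\end{bmatrix},\\
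L^\top\widehat GL=\begin{bmatrix}G&-b\\-b^\top&-x^\top Gx-2b^\top x\end{bmatrix}.
\end{gather*}

Let $\psi^2=\|F\|_F^2+\|h-Ad\|^2$. Then $\|\widehat FL\|_F=\psi$, and the Cauchy--Schwarz inequality gives $\|\widehat F\|_F^2\le2(1+s)\psi^2$. Hence $\|F_+\|_F\le\psi+\theta\|\widehat F\|_F\le\sqrt\rho\,\psi$, which proves \eqref{eq:recF}.

Let $\chi^2=\|G\|_F^2+2\|b\|^2$. Again by Cauchy--Schwarz,
\[
\|Gx+b\|^2\le(1+s)\chi^2,\qquad(x^\top Gx+2b^\top x)^2\le(s^2+2s)\chi^2 .
\]
Thus $\|L^\top\widehat GL\|_F\le(1+s)\chi$, and both $\|\widehat GL\|_F$ and $\|\widehat G\|_F$ are at most $2(1+s)\chi$. Expanding $P^\top\widehat GP$ around $LV$ gives
\begin{equation}\label{eq:Gpert}
\|G_+-V^\top L^\top\widehat GLV\|_F\le(4\theta+2\theta^2)(1+s)\chi .
\end{equation}
So $\|G_+\|_F\le\rho\chi$, and \eqref{eq:recG} follows from $\|d\|^2\le2\|u\|^2$.

\emph{Part (ii).} Apply the construction to the splitting $(0,0,G)$. Then $A_+=O(\eps)$. In branch (P), $F_+=0$. In branch (E), $\|F_+\|_F\le(1+\theta)\|h\|\le C\eps\sigma_1^+$, because $\|u\|^2\le5\|Y\|_2^2$. Now $\Sigma_+E_+\Sigma_+=G_++S$ with
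\[
S=\Sigma_+A_+\Sigma_++\Sigma_+F_++F_+^\top\Sigma_+,
\]
which has the stated bounds. Thus \eqref{eq:recG} gives \eqref{eq:scaled}. The formula for $P$ in branch (P), and \eqref{eq:Gpert} in branch (E), give \eqref{eq:identity}.
\end{proof}

The resulting bound involves all singular values except the first and the last. Put
\[
v(t)=\prod_{i=2}^{r-1}\bigl(\sigma_i(t)/\tau\bigr)^2 .
\]

\begin{thm}\label{thm:window}
Assume \eqref{eq:standing}, and suppose that each of the first $t$ updates starts with $\|E\|_2\le\frac12$. Let $t_0<t$ be the time of the latest reorthogonalization, or $0$ if there has been none. Put
\[
T=t-t_0,\qquad w=\tau^{-2}\sum_{t_0<j\le t}\|u_j\|^2,\qquad\Omega=v(t)/v(t_0).
\]
Then the defect produced by update $t$ satisfies
\begin{equation}\label{eq:window}
\|E\|_F\le C_1\,\eps\,T\,(1+w)\,\Omega,
\end{equation}
where $C_1$ is an absolute constant.
\end{thm}

\begin{proof}
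Let $\rho_j\ge1$ be the factor of Lemma~\ref{lem:step} at update $j$, and let $\Pi_j=\prod_{t_0<i\le j}\rho_i$. For $t_0\le j\le t$, \eqref{eq:volume} gives
\[
\Pi_t/\Pi_j\le4\prod_{i=1}^r\bigl(\sigma_i(t)/\sigma_i(j)\bigr)^2,\qquad v(j)\ge\tfrac12v(t_0).
\]
In particular $\Omega\ge\frac12$. We also have $\sigma_r(j)\ge\tau/2$, and $\|\Sigma(t)^{-1}\|_2\le2/\sigma_r(t)$ whether or not $\sigma_r(t)$ is a padded value. Therefore
\begin{equation}\label{eq:key}
\|\Sigma(t)^{-1}\|_2^2\;\frac{\Pi_t}{\Pi_j}\le C\,\frac{\sigma_1(t)^2}{\sigma_1(j)^2}\,\frac{\Omega}{\tau^2}.
\end{equation}

\emph{Case (a): $w\tau^2\ge\sigma_1(t_0)^2$.} By (M3) and \eqref{eq:scaled}, at time $t$ we have
\[
\|\Sigma E\Sigma\|_F\le C\eps\sum_{j=t_0}^t\sigma_1(j)^2\,\Pi_t/\Pi_j .
\]
By \eqref{eq:key}, $\|E\|_F\le C\eps(T+1)\Omega\,\sigma_1(t)^2/\tau^2$. In this case \eqref{eq:svsize} gives $\sigma_1(t)^2\le6w\tau^2$, and \eqref{eq:window} follows.

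\emph{Case (b): $w\tau^2<\sigma_1(t_0)^2$.} Start at time $t_0$ with the splitting $(E,0,0)$. By \eqref{eq:recA}, $\|A_j\|_F+\eps\le\alpha:=C\eps T$ for $t_0\le j\le t$. Divide \eqref{eq:recF} by $\Pi_j$ and sum over the updates, and then do the same with \eqref{eq:recG} and $\Pi_j^2$. This gives
\[
\|F_j\|_F^2\le C\alpha^2w\tau^2\,\Pi_j,\qquad\|G_t\|_F\le C\alpha\,w\tau^2\,\Pi_t .
\]
With $X=w\tau^2\Pi_t\|\Sigma(t)^{-1}\|_2^2$, formula \eqref{eq:split} yields $\|E\|_F\le C\alpha(1+\sqrt X+X)$. In this case $\sigma_1(t)^2\le6\sigma_1(t_0)^2$, so \eqref{eq:key} with $j=t_0$ gives $X\le Cw\Omega$. Since $\Omega\ge\frac12$, \eqref{eq:window} follows.
\end{proof}

\subsection{The full algorithm}

Algorithm~\ref{alg:rule} reorthogonalizes as soon as the right-hand side of \eqref{eq:window} exceeds the target. It needs no advance knowledge of $n$ or $\kappa$.

\begin{algorithm}[ht]
\caption{Incremental SVD with the proposed rule}\label{alg:rule}
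\textbf{Input:} stream $u_1,u_2,\dots$; tolerance $\tau$; maximal rank $r$; target $\delta\in[\eps,\frac12]$.
\begin{algorithmic}[1]
\State Start with empty $Q,\Sigma$; \ $T\gets0$; \ $w\gets0$; \ $v_0\gets1$
\For{$t=1,2,\dots$}
\State Update $(Q,\Sigma)$ with $u_t$
\State $T\gets T+1$; \ $w\gets w+\|u_t\|^2/\tau^2$; \ $v\gets\prod_{i=2}^{\min\{k,r-1\}}(\sigma_i/\tau)^2$
\If{$C_1\eps\,T(1+w)\,v/v_0>\delta$}
\State Reorthogonalize $Q$; \ $T\gets0$; \ $w\gets0$; \ $v_0\gets v$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{rem}[cost]
By \eqref{eq:energy}, one may replace $\|u_t\|^2$ by $5(\|d\|^2+p^2)$, which changes only the constants. The test then costs $O(r)$ operations. It involves no subtraction, so its own rounding errors can be absorbed into $C_1$.
\end{rem}

\begin{rem}[effect on the factorization]
The update that triggers the test may overshoot $\delta$. Even then, a reorthogonalization need not change $Q\Sigma R^\top$ by more than $C\delta\sigma_1$. It suffices to apply Householder QR to $\widehat Q$ before multiplying by $Z$. The first $k$ columns then move by $O(\delta)$. The column $\widetilde e$ moves by $O(\|Q^\top\widetilde e\|+\eps)=O(\delta\|u\|/p)$, and it multiplies a row of $Y$ of norm $p$.
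\end{rem}

\section{The number of reorthogonalizations}\label{sec:count}

We now show that the proposed rule is optimal up to constants. Recall $\Phi_a$ from \eqref{eq:Phi}.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds under \eqref{eq:standing}, for $\eps\le\delta\le\frac12$ and every integer $N\ge1$.

\textup{(a)} Algorithm~\ref{alg:rule} guarantees $\delta$, even in the Frobenius norm. If $\delta\ge\Phi_C(N)$, it performs fewer than $N$ reorthogonalizations.

\textup{(b)} Let $\kappa^2\ge Cr$, $n\ge16r$ and $\delta\le c$. If $N\le n/32$ and $\delta\le\Phi_c(N)$, then $N_*(\delta)\ge N$.
\end{thm}

\begin{cor}\label{cor:count}
Assume \eqref{eq:standing}, $\kappa^2\ge Cr$, $n\ge16r$ and $\eps\le\delta\le c$. Then Algorithm~\ref{alg:rule} performs at most $C(N_*(\delta)+1)$ reorthogonalizations. Moreover, with $M=n\eps/\delta+\kappa\sqrt{n\eps/\delta}$,
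\[
c\min\{n,M\}-1\;\le\;N_*(\delta)\;\le\;C\min\bigl\{n,\;M+r\log(\kappa^2/r)\bigr\}.
\]
\end{cor}

\begin{rem}
The only rounding errors used in part (b) scale one column of a product $\widehat QZ$ by a factor in $[1,1+\eps/2]$. The lower bound therefore holds with $\eps=\epsmach$ in the standard model, where each operation may have any relative error up to $\epsmach$. It does not use the last condition in \eqref{eq:standing}.
\end{rem}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By induction, Theorem~\ref{thm:window} and (M3) give $\|E\|_F\le\delta$ at the end of every pass through the loop.

Suppose that there are at least $N$ reorthogonalizations. Let $T_l,w_l,\Omega_l$ be the quantities of Theorem~\ref{thm:window} at the $l$-th one, and let $t$ be the time of the $N$-th. Then $\sum_{l\le N}T_l\le n$ and $\sum_{l\le N}w_l\le\kappa^2$. By \eqref{eq:svsize} and the inequality of arithmetic and geometric means,
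\[
\prod_{l\le N}\Omega_l=v(t)\le8\,(5\kappa^2/r)^{r-2}.
\]
Each of the $N$ tests gives $\delta<C_1\eps T_l(1+w_l)\Omega_l$. Taking the geometric mean of these inequalities, we obtain
\[
\delta<8C_1\eps\,\frac nN\Bigl(1+\frac{\kappa^2}N\Bigr)\Bigl(\frac{5\kappa^2}r\Bigr)^{(r-2)/N}\le\Phi_C(N).\qedhere
\]
\end{proof}

\subsection{Updates that amplify the defect}\label{sec:moves}

In this subsection all updates are exact. We keep the labels of the columns fixed, since sorting the singular values only permutes them. The first lemma shows that the stream can prescribe $Y$ even though $Q$ is not orthonormal.

\begin{lem}\label{lem:realize}
Let $d\in\mathbb R^k$, and suppose that
\begin{equation}\label{eq:feasible}
\|E\|_2\le\tfrac12,\qquad\|Ed\|\le\tau/2 .
\end{equation}
Then some column $u$ has $Q^\top u=d$ and residual norm at most $\tau/\sqrt2$. For every $p\ge\tau$, some column has $Q^\top u=d$ and residual norm $p$. In both cases $\|u\|^2\le2(\|Y\|_F^2-\|\Sigma\|_F^2)$.
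\end{lem}

\begin{proof}
The column $u=Q(I+E)^{-1}d$ has residual norm $\|(I+E)^{-1/2}Ed\|\le\tau/\sqrt2$, and $\|u\|^2\le2\|d\|^2$. Since $k<m$, we can add a vector orthogonal to $\Range(Q)$ to reach any larger residual norm. The last claim then follows from \eqref{eq:exact}.
\end{proof}

A \emph{move} is a choice of $Y$. It determines $\Sigma_+$ independently of $E$. By Lemma~\ref{lem:local}, it acts on $E$ by a linear map, with no higher-order terms. We follow this map in a weighted form. For weights $0<\omega_i\le\sigma_i$, put
\[
D_\omega=\diag(\omega_1,\dots,\omega_k),\qquad H=D_\omega ED_\omega .
\]

\paragraph{Promotion.} Let $\omega_j=\sigma_j$ and $\phi\ge1$. Take branch (P) with $d=\sqrt{\phi-1}\,\sigma_j\mathbf e_j$. Then $Z=I$, so $E$ is unchanged, while $\sigma_j^2$ is multiplied by $\phi$. With $\omega_j^+=\sigma_j^+$,
\begin{equation}\label{eq:promote}
H^+_{jj}=\phi H_{jj},\qquad\|H^+\|_F\le\phi|H_{jj}|+\sqrt\phi\,\|H\|_F,\qquad\|D_\omega^{-1}d\|\le\sqrt\phi .
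\end{equation}

\paragraph{Mixing.} The second move carries the defect from a large singular direction towards a smaller one.

\begin{lem}\label{lem:mix}
Let $\sigma_i^2\ge4\sigma_j^2$, $\omega_j=\sigma_j$ and $0<\mu<\min_l\sigma_l$. There is a bordered matrix $Y$, with $d$ supported on $\{i,j\}$ and with either sign of $d_i$, whose singular values are $\mu$, the $\sigma_l$ with $l\ne i,j$, and
\[
\sigma_i^+=(\sigma_i^2+\omega_i^2)^{1/2},\qquad\sigma_j^+=(2\sigma_j^2-\mu^2)^{1/2}.
\]
It has $p^2\ge\mu^2(1+\omega_i^2/\sigma_i^2)$. Discard $\mu$, set $\omega_j^+=\sigma_j^+$, choose $\omega_i^+\in[\omega_i,2\omega_i]$, and keep the other weights. Then:
\begin{enumerate}
\item[\textup{(i)}] $\|D_\omega^{-1}d\|\le C$ and $\|H^+\|_F\le C\|H\|_F$;
\item[\textup{(ii)}] if $H_{ij}=H_{jj}=0$, then $|H^+_{ij}|\ge c|H_{ii}|$;
\item[\textup{(iii)}] for one of the two signs of $d_i$, $|H^+_{jj}|\ge c|H_{ij}|$.
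\end{enumerate}
Zero rows of $H$ with index outside $\{i,j\}$ remain zero.
\end{lem}

\begin{proof}
\emph{Construction.} Put $g=\sigma_j^2-\mu^2$ and
\[
(a_1,a_2,a_3)=(\sigma_i^2,\ \sigma_j^2,\ 0),\qquad
(\lambda_1,\lambda_2,\lambda_3)=(\sigma_i^2+\omega_i^2,\ \sigma_j^2+g,\ \sigma_j^2-g).
\]
These numbers interlace strictly. On the coordinates $i$, $j$ and $k+1$, the matrix $YY^\top$ equals $\diag(a)+yy^\top$, where $y=(d_i,d_j,p)$. By L\"owner's formulas (see~\cite{GuEisenstat}), this matrix has the eigenvalues $\lambda_\beta$ and the orthogonal eigenvector matrix $(z_{\alpha\beta})$ if we take $y_\alpha,\zeta_\beta>0$ with
\[
y_\alpha^2=\frac{\prod_\beta(\lambda_\beta-a_\alpha)}{\prod_{\alpha'\ne\alpha}(a_{\alpha'}-a_\alpha)},\qquad
\zeta_\beta^2=\frac{\prod_\alpha(\lambda_\beta-a_\alpha)}{\prod_{\beta'\ne\beta}(\lambda_\beta-\lambda_{\beta'})},\qquad
z_{\alpha\beta}=\frac{y_\alpha\zeta_\beta}{\lambda_\beta-a_\alpha}.
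\]
(The first two formulas follow by evaluating the characteristic polynomial of $\diag(a)+yy^\top$ at $a_\alpha$, and that of $\diag(\lambda)-\zeta\zeta^\top$ at $\lambda_\beta$, where $\zeta=z^\top y$.) In particular $p^2=\lambda_1\lambda_2\lambda_3/(a_1a_2)\ge\mu^2\lambda_1/a_1$.

Write $\asymp$ for equality up to absolute constant factors. The difference between either of $a_1,\lambda_1$ and any of $a_2,a_3,\lambda_2,\lambda_3$ lies in $[\sigma_i^2/2,2\sigma_i^2]$. Hence
\[
y_1\asymp\zeta_1\asymp\omega_i,\qquad y_2\asymp g/\sigma_j,\qquad\zeta_2\asymp\sigma_j .
\]
With $\nu_\beta=z_{3\beta}/p=\zeta_\beta/\lambda_\beta$, it follows that
\begin{equation}\label{eq:sizes}
z_{11}\asymp z_{22}\asymp1,\quad -z_{12}\asymp\frac{\omega_i\sigma_j}{\sigma_i^2},\quad
z_{21}\asymp\frac{g\,\omega_i}{\sigma_j\sigma_i^2},\quad\nu_1\asymp\frac{\omega_i}{\sigma_i^2},\quad\nu_2\asymp\frac1{\sigma_j}.
\end{equation}
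Let $\bar Z$ consist of the first $k$ rows of $Z$. It is the identity outside the coordinates $i,j$. With $\nu=\nu_1\mathbf e_i+\nu_2\mathbf e_j$, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:mix}
E_+=\bar Z^\top E\bar Z-\bar Z^\top Ed\,\nu^\top-\nu\,d^\top E\bar Z .
\end{equation}
The claim about zero rows follows at once.

\emph{Proof of (i).} The estimates above and $g\le\sigma_j^2$ show that $D_\omega^{-1}\bar ZD_{\omega^+}$, $D_\omega^{-1}d$ and $D_{\omega^+}\nu$ have bounded spectral norms. Now multiply \eqref{eq:mix} by $D_{\omega^+}$ on both sides.

\emph{Proof of (ii).} By \eqref{eq:mix}, the coefficient of $E_{ii}$ in $E^+_{ij}$ is
\[
z_{12}(z_{11}-y_1\nu_1)-z_{11}y_1\nu_2 .
\]
For $\beta=1,2$ we have $z_{\beta\beta}-y_\beta\nu_\beta=y_\beta\zeta_\beta\bigl((\lambda_\beta-a_\beta)^{-1}-\lambda_\beta^{-1}\bigr)>0$. Since $z_{12}<0$, both terms of the coefficient are negative. Its modulus is therefore at least $z_{11}y_1\nu_2\asymp\omega_i/\sigma_j$. Multiplying by $\omega_i^+\omega_j^+$ proves (ii).

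\emph{Proof of (iii).} The coefficient of $E_{ij}$ in $E^+_{jj}$ is
\[
2z_{12}(z_{22}-y_2\nu_2)-2z_{22}y_1\nu_2 ,
\]
and its modulus is at least $c\,\omega_i/\sigma_j$ for the same reason. Reversing the sign of $y_1$ reverses the first row of $(z_{\alpha\beta})$. This reverses the coefficient of $E_{ij}$ and preserves those of $E_{ii}$ and $E_{jj}$. So one of the signs gives $|E^+_{jj}|\ge c(\omega_i/\sigma_j)|E_{ij}|$, which is (iii).
\end{proof}

\paragraph{Transfer.} A \emph{transfer} $i\to j$ consists of two mixing moves, the second with the sign given by (iii). Suppose that $\sigma_i^2\ge8\sigma_j^2$ and that row $j$ of $H$ is zero. Then Lemma~\ref{lem:mix} applies to both moves, and there are absolute constants $c_2\le1\le C_2$ such that
\begin{equation}\label{eq:transfer}
|H^{\mathrm{out}}_{jj}|\ge c_2|H^{\mathrm{in}}_{ii}|,\qquad\|H\|_F\le C_2\|H^{\mathrm{in}}\|_F\quad\text{throughout the transfer}.
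\end{equation}
A transfer multiplies each of $\sigma_i^2$ and $\sigma_j^2$ by at most $4$.

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix a rule that guarantees $\delta$. We build a stream of $N$ \emph{cycles}. Each cycle starts with $E=0$ and, if it is not interrupted, ends with an entry of $E$ of modulus $2\delta$. The rule must therefore reorthogonalize during the cycle or directly after its last update. When it does, we let the reorthogonalization be exact, abandon the rest of the cycle, and start the next one. At the end we pad the stream with zero columns.

\paragraph{Step 1: drift.} Let $T=\lfloor n/(2N)\rfloor\ge n/(4N)$. Every cycle begins with $T$ zero columns. In each of these updates $Z=I$, and (M2) allows the first column of $Q$ to be scaled by any factor in $[1,1+\eps/2]$. We can thus reach
\[
E=\alpha\,\mathbf e_1\mathbf e_1^\top\qquad\text{for any }0<\alpha\le\min\{T\eps,\tfrac12\}.
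\]
All other updates are exact.

Suppose that $N>\kappa^2/128$. Then $1+\kappa^2/N\le129$, and $(\kappa^2/r)^{(r-2)/N}\le(\kappa^2/r)^{128r/\kappa^2}\le C$. For small $c$ this gives $2\delta\le2\Phi_c(N)\le T\eps$. One column of norm $\tau$, followed by cycles of drift alone, then proves the claim. From now on $N\le\kappa^2/128$.

\paragraph{Step 2: the cycles.} Start the stream with $r$ orthogonal columns that give $E=0$ and
\[
\sigma_1^2=\kappa^2\tau^2/16,\qquad\sigma_2^2=\dots=\sigma_{r-1}^2=2\tau^2,\qquad\sigma_r^2=\tau^2 .
\]
Use the fixed weight $\omega_1^2=\kappa^2\tau^2/(16N)$ and the current values $\omega_i=\sigma_i$ for $i\ge2$. All weights are at least $\tau$.

We share the possible growth of the middle singular values equally among the cycles. Put
\[
K=\frac{\kappa^2}{128r},\qquad q=\frac{r-2}N,\qquad K_0=128\,(C_2/c_2)^2 .
\]
The hypothesis $\kappa^2\ge Cr$ lets us assume $K\ge K_0$. For $1\le l\le N$ and $2\le i\le r-1$, let $K_{li}=K^\ell$, where $\ell$ is the length of $[(l-1)q,\,lq]\cap[i-2,\,i-1]$. Then
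\[
\prod_lK_{li}=K,\qquad\prod_iK_{li}=K^q .
\]
Call $i$ \emph{active} in cycle $l$ if $K_{li}\ge K_0$, and let $i_1<\dots<i_J$ be the active indices. For fixed $l$, at most two of the lengths lie strictly between $0$ and $1$. Hence
\begin{equation}\label{eq:active}
J\le q+2,\qquad\prod_{i\text{ active}}K_{li}\ge K^q/K_0^2 .
\end{equation}
After the drift, cycle $l$ performs the transfers
\[
1\to i_1\to\dots\to i_J\to r,
\]
or just $1\to r$ if $J=0$. Between the transfer into an active index $i$ and the transfer out of it, the cycle promotes $i$ by $\phi=K_{li}/16$. Every mixing move uses $\mu^2=(1-\frac1{4N})\sigma_r^2$, with the current value of $\sigma_r$.

\paragraph{Step 3: the singular values.} The following bounds hold whether or not earlier cycles were abandoned. The value $\sigma_1^2$ increases by $\omega_1^2$ at most $2N$ times. The value $\sigma_r^2$ is multiplied by $1+\frac1{4N}$ at most $2N$ times. Cycle $l$ multiplies an active $\sigma_i^2$ by at most $4\cdot\phi\cdot4=K_{li}$. Therefore
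\begin{equation}\label{eq:levels}
\sigma_1^2\le3N\omega_1^2,\qquad\sigma_i^2\le2K\tau^2\le\sigma_1^2/8\quad(1<i<r),\qquad\sigma_r^2<2\tau^2 .
\end{equation}
The indices $i_2,\dots,i_J$ were not active in any earlier cycle, so their squared singular values are still $2\tau^2$. A promoted index has $\sigma_i^2\ge2\tau^2K_0/16\ge16\tau^2$. Thus every transfer $i\to j$ starts with $\sigma_i^2\ge8\sigma_j^2$. Row $j$ of $H$ is zero at that moment, because $j$ has not yet been used in the cycle.

Every mixing move has $\mu<\sigma_r=\min_l\sigma_l$ and
\[
p^2\ge\Bigl(1-\frac1{4N}\Bigr)\Bigl(1+\frac1{3N}\Bigr)\tau^2\ge\tau^2 .
\]
So it belongs to branch (E), and $\mu$ is discarded because $k=r$.

\paragraph{Step 4: the defect.} We first apply the linear maps of a complete cycle to $\alpha\mathbf e_1\mathbf e_1^\top$, and check \eqref{eq:feasible} afterwards. The signs can be chosen independently of $\alpha>0$, so all defects are proportional to $\alpha$. By \eqref{eq:promote}, \eqref{eq:transfer} and \eqref{eq:active}, the cycle ends with
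\[
|E_{rr}^{\mathrm{end}}|\ge\frac{|H^{\mathrm{end}}_{rr}|}{2\tau^2}
\ge\frac{c_2\,\alpha\,\omega_1^2}{2\tau^2}\prod_{i\text{ active}}\frac{c_2K_{li}}{16}
\ge c_3\,\alpha\,\frac{\kappa^2}N\Bigl(\frac{c_2K}{16}\Bigr)^q,
\]
where $c_3$ is an absolute constant. For $\alpha=T\eps$ and small $c$, the right-hand side is at least $2\Phi_c(N)\ge2\delta$. We may therefore choose $\alpha\le T\eps$ so that $|E_{rr}^{\mathrm{end}}|=2\delta$. Then $|H^{\mathrm{end}}_{rr}|\le4\delta\tau^2$.

We claim that every transfer $i\to j$ starts with $\|H\|_F\le2|H_{ii}|$. This is clear for the first transfer. If it holds for one transfer, then \eqref{eq:transfer} gives $\|H\|_F\le(2C_2/c_2)|H_{jj}|$ at its end. The promotion that follows has $\sqrt\phi\ge2C_2/c_2$, so
\begin{equation}\label{eq:dominant}
\sqrt\phi\,\|H\|_F\le\phi|H_{jj}|=|H_{jj}^+| .
\end{equation}
By \eqref{eq:promote}, the claim holds for the next transfer.

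Since $c_2\phi\ge1$, the starting values $|H_{ii}|$ increase from each transfer to the next. The last of them is at most $4\delta\tau^2/c_2$. Hence $\|H\|_F\le C\delta\tau^2$ during the whole cycle. Because all weights are at least $\tau$,
\[
\|E\|_F\le C\delta,\qquad\|Ed\|\le\tau^{-1}\|H\|_F\,\|D_\omega^{-1}d\|\le C\delta\tau .
\]
The last inequality uses Lemma~\ref{lem:mix}(i) for mixing moves, and \eqref{eq:promote} with \eqref{eq:dominant} for promotions. For $\delta\le c$, this gives $\alpha\le\frac12$ and \eqref{eq:feasible}. By Lemma~\ref{lem:realize}, every move is realized by a column.

\paragraph{Step 5: length and norm of the stream.} The number of columns before padding is at most
\[
r+N\bigl(T+3(q+2)+2\bigr)\le n/2+4r+8N\le n .
\]
At most $2N(q+3)=2(r-2)+6N$ singular values are discarded, each with $\mu^2<2\tau^2$. Sum the norm bound of Lemma~\ref{lem:realize} over the stream, and use \eqref{eq:levels} and $r,N\le\kappa^2/128$. This gives
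\[
\|U\|_F^2\le2\Bigl(\frac{3\kappa^2}{16}+\frac{\kappa^2}{64}+2(2r+6N)\Bigr)\tau^2\le\kappa^2\tau^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
Let $c,C$ be the constants of the theorem, and take $\kappa^2/r\ge C/c^2$. Then $C\kappa^2/r\le(c\kappa^2/r)^2$, so $\Phi_C(\lambda N)\le\Phi_c(N)$ for a fixed integer $\lambda\ge\max\{32,C/c\}$. Put $N=N_*(\delta)+1$. If $N\le n/32$, part (b) gives $\delta>\Phi_c(N)$, and part (a) bounds the count of Algorithm~\ref{alg:rule} by $\lambda N$. Otherwise the count is at most $n<\lambda N$.

The last factor of $\Phi_c(N)$ is at least $1$. So $\Phi_c(N)\ge\delta$ when $N$ is at most a small multiple of $M$. The last factor of $\Phi_C(N)$ is bounded when $N\ge r\log(\kappa^2/r)$. So $\Phi_C(N)\le\delta$ if, in addition, $N$ is at least a large multiple of $M$. The two estimates follow from these facts and $N_*(\delta)\le n$.
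\end{proof}

\begin{rem}[truncation by tolerance alone]\label{rem:nocap}
The lower bound does not depend on the test $k=r$. Use $\mu^2=(1-4^{-N})\tau^2$ in all mixing moves instead. Then $\sigma_r^2-\mu^2$ doubles at most $2N$ times, so $\sigma_r^2<2\tau^2$ still holds. Also $p\ge\tau$, because $4^N\ge3N+1$. Every discarded singular value is now below $\tau$, and the rest of the proof is unchanged. For large $N$, this variant needs singular values very close to the tolerance.
\end{rem}

\begin{rem}[tests against the first column]
Let $r\ge3$. Begin a stream with $\kappa\tau\mathbf e_1/\sqrt2$. In the orthogonal complement of $\mathbf e_1$, run the construction of Remark~\ref{rem:nocap} with parameters $r-1$, $\kappa/\sqrt2$ and $N=1$. Replace the drift by a single scaling error in the last of the initial updates. The first column of $Q$ then remains $\mathbf e_1$, exactly orthogonal to all other columns and residuals. Hence the test of~\cite{Oxberry,Fareed18} never fires, and neither does the test that gates the second pass in~\cite[Algorithm~3]{Zhang}. Nevertheless the loss reaches $\min\{c,\,c\eps\kappa^2(c\kappa^2/r)^{r-3}\}$. A worst-case guarantee for the two-pass algorithm thus cannot rest on that gate.
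\end{rem}

\section{Two examples without reorthogonalization}\label{sec:examples}

\subsection{Instability in actual arithmetic}

Here the rounding errors are no longer ours to choose. We assume binary arithmetic with rounding to nearest and no underflow or overflow. Inner products and norms are evaluated in the usual way. As in~\cite{Zhang}, the first column is normalized directly. The SVD routine is arbitrary, subject to (M2). Write $\gamma=\eps/\epsmach\ge1$.

\begin{thm}\label{thm:actual}
There are absolute constants $c,C>0$ with the following property. Suppose that
\begin{equation}\label{eq:actualhyp}
\kappa^2\ge C\gamma^2r,\qquad\eps\,(C\kappa^2/r)^{r-1}\le1 .
\end{equation}
Then there is a stream of $4r-5$ floating-point columns with $\|U\|_F\le\kappa\tau$ on which the incremental SVD without reorthogonalization returns a matrix $Q$ with
\[
\|I-Q^\top Q\|_2\ge\epsmach\,(c\kappa^2/r)^{r-1}.
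\]
\end{thm}

\begin{proof}
Let $B$ be the largest power of two with $B^2\le\kappa^2\tau^2/(16r)$, and put $K=B/\tau$. Take the constant in \eqref{eq:actualhyp} large. Then \eqref{eq:standing} holds for $n\le4r$. Moreover, for any fixed absolute constant $C'$, the three numbers
\begin{equation}\label{eq:small}
\gamma/K,\qquad(C')^r\theta\gamma,\qquad(C')^r\eps K^{2(r-1)}
\end{equation}
are as small as we wish. We use the weights $\omega_i=\sigma_i$, so that $H=\Sigma E\Sigma$. Every mixing move uses $\mu^2=\frac34\tau^2$, and so has $p^2\ge\frac32\tau^2$. Put $\beta_l=\epsmach B^2K^{2l}$.

\paragraph{Step 1: a forced rounding error.} This step adapts L\"auchli's example; see~\cite{Bjorck}. Choose powers of two $\vartheta$ and $\tau'$ with $\epsmach/4\le\vartheta^2<\epsmach$ and $2\tau\le\tau'<4\tau$. Let
\[
u_1=B(\mathbf e_1+\vartheta\mathbf e_3),\qquad u_2=B\mathbf e_1+\tau'\mathbf e_2 .
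\]
The norm of $u_1$ rounds to $B$, so the first basis vector is $\mathbf e_1+\vartheta\mathbf e_3$. For $u_2$, the values $d=B$ and $e=\tau'\mathbf e_2-B\vartheta\mathbf e_3$ are computed exactly. Since $K\vartheta$ is small, $p$ is close to $\tau'$. Thus $\widehat E$ has off-diagonal entry $-B\vartheta^2/p+O(\eps)$ and diagonal $O(\eps)$. Up to signs, $Z$ is a rotation by an angle $O(1/K)$. The new singular values are close to $\sqrt2B$ and $\tau'/\sqrt2$, and both are kept. Since $\gamma/K$ is small, we obtain
\[
|H_{12}|\ge c\beta_0,\qquad\|H\|_F\le C\gamma\beta_0 .
\]

\paragraph{Step 2: the remaining columns.} Stage $0$ is one mixing move with $(i,j)=(1,2)$ and the sign from Lemma~\ref{lem:mix}(iii). For $l=1,\dots,r-2$, stage $l$ has $(i,j)=(l+1,l+2)$ and consists of four moves. It promotes $\sigma_i$ to $B$, creates the index $j$ with $d=0$ and $p=2\tau$, and performs the transfer $i\to j$. For each move we take the column given by Lemma~\ref{lem:realize} for the current computed state, and round it to floating point.

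We have $1+s\le CK^2$ in a promotion and $1+s\le C$ in the other moves. By \eqref{eq:scaled} and induction, every move of stage $l$ ends with
\begin{equation}\label{eq:apriori}
\|H\|_F\le C_3^{\,l+1}\gamma\beta_l,
\end{equation}
where $C_3$ is an absolute constant. Now $\|E\|_2\le4\|H\|_F/\tau^2$ and $\|Ed\|\le2\sqrt s\,\|H\|_F/\tau$. So \eqref{eq:apriori} and the last number in \eqref{eq:small} give \eqref{eq:feasible} for the next move, which continues the induction.

In each move, the matrix $Y+\Delta$ differs from the prescribed one by at most $C\theta\tau$ in the spectral norm. All comparisons with $\tau$ have a margin of at least $c\tau$, so the algorithm takes the intended branches. At the end of a stage, $\sigma_j\asymp\tau$, and all other singular values are $2B+O(\tau)$. Lemma~\ref{lem:realize} then gives $\|U\|_F^2\le16rB^2\le\kappa^2\tau^2$.

\paragraph{Step 3: later errors cannot cancel the amplification.} Within a stage we follow $H_{ii}$, $H_{ij}$ and $H_{jj}$, and after its last move only $H_{jj}$. The singular values belonging to these entries are at distance at least $c\tau$ from zero and from all other singular values of the prescribed $Y$. By Wedin's theorem~\cite{Wedin}, their right singular vectors change by $O(\theta)$, up to sign, under a perturbation of norm $C\theta\tau$. The vector $x$ also changes by $O(\theta)$.

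Compare \eqref{eq:identity} for the actual update with the same formula for the exact move applied to the current $H$. Up to sign, each entry that we follow differs from its value under the exact move by at most
\[
C\theta(1+s)\|H\|_F+C\eps B^2 .
\]
For $H_{jj}$ after a mixing move, the last term improves to $C\eps B\tau=C(\gamma/K)\beta_0$.

Let $\eta_l$ be the value of $|H_{jj}|$ at the end of stage $l$. Lemma~\ref{lem:mix}(iii) gives
\[
\eta_0\ge(c-C\theta\gamma-C\gamma/K)\,\beta_0 .
\]
In a later stage, the exact promotion multiplies $H_{ii}$ by at least $cK^2$. The exact creation of $j$ preserves $H_{ii}$ and appends a zero row. Using \eqref{eq:apriori}, Lemma~\ref{lem:mix} and the linearity of the moves, we obtain
\[
\eta_l\ge cK^2\eta_{l-1}-C\,C_3^{\,l+1}\theta\gamma\beta_l-C\gamma\beta_0 .
\]
By \eqref{eq:small} and induction, $\eta_l\ge c_4^{\,l+1}\beta_l$ for an absolute constant $c_4$. Finally,
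\[
|E_{rr}|\ge c\,\eta_{r-2}/\tau^2\ge\epsmach(cK^2)^{r-1},
\]
and $K^2\ge\kappa^2/(64r)$.
\end{proof}

\subsection{Modified Gram--Schmidt does not remove the instability}

In a QR factorization, modified Gram--Schmidt reduces the loss of orthogonality to order $\eps\kappa$~\cite{Bjorck}. One might expect the same here. Replace the projection by the following loop: set $e=u$, and for $i=1,\dots,k$ compute $d_i=q_i^\top e$ and $e\gets e-d_iq_i$, where $q_i$ is column $i$ of $Q$.

\begin{prop}\label{prop:mgs}
Let $\kappa^2\ge180r$. There is a stream of $2r-2$ columns with $\|U\|_F\le\kappa\tau$ on which this variant ends with
\[
\|E\|_2\ge\min\Bigl\{\tfrac16,\ \eps\,\bigl(\kappa^2/(45r)\bigr)^{(r-1)/2}\Bigr\}.
\]
The only rounding error is a relative error of at most $\eps$ in the length of the first basis vector.
\end{prop}

\begin{proof}
If $Q^\top u$ is a multiple of $\mathbf e_k$, then the modified and classical projections coincide. We use only moves of this kind. Put $B^2=\kappa^2\tau^2/(5r)$, so that $B\ge6\tau$. The first column gives $\sigma_1=B$ and $E=\alpha$, where $0<\alpha\le\eps$ will be chosen below.

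Suppose that $k<r$ and that the smallest singular value is $\sigma_k=B$. Take $d=B\mathbf e_k$ and $p=2\tau$. The trailing block $\bigl[\begin{smallmatrix}B&B\\0&2\tau\end{smallmatrix}\bigr]$ of $Y$ has one squared singular value in $[2B^2,2B^2+4\tau^2]$ and one in $[\tau^2,2\tau^2]$. So the rank grows. The left singular vectors of the block are $(\cos\varphi,\sin\varphi)$ and $(-\sin\varphi,\cos\varphi)$, where $\tan2\varphi=2B\tau/(B^2-2\tau^2)$ and $0<\varphi<\pi/4$. In particular $\cos\varphi\ge\cos2\varphi\ge\frac23$. By \eqref{eq:Ehat},
\begin{align*}
E^+_{i,k+1}&=-\Bigl(\sin\varphi+\frac B{2\tau}\cos\varphi\Bigr)E_{ik}\qquad(i<k),\\
E^+_{k,k+1}&=-\Bigl(\sin\varphi\cos\varphi+\frac B{2\tau}\cos2\varphi\Bigr)E_{kk}.
\end{align*}
If $k+1<r$, promote $\sigma_{k+1}$ to $B$ and repeat. The promotion leaves $E$ unchanged, and $\sigma_{k+1}$ remains the smallest singular value.

Let $\eta_k$ be the norm of the last column of $E$ at rank $k$. We have shown that $\eta_{k+1}\ge(B/3\tau)\eta_k\ge2\eta_k$. By linearity, we can choose $\alpha\le\eps$ so that $\eta_r=\min\{\frac16,\eps(B/3\tau)^{r-1}\}$, which is the claimed bound.

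It remains to check \eqref{eq:feasible} and the norm of the stream. Every move at rank $k<r$ has $\|Ed\|\le B\eta_k\le3\tau\eta_{k+1}\le\tau/2$. Raising the rank adds $2(B\eta_k/2\tau)^2\le\frac92\eta_{k+1}^2$ to $\|E\|_F^2$. Hence $\|E\|_F^2\le\frac92\sum_k\eta_k^2\le\frac16$ throughout. Finally, Lemma~\ref{lem:realize} gives $\|U\|_F^2\le2r(2B^2+4\tau^2)\le\kappa^2\tau^2$.
\end{proof}

\section*{Conclusion}

For tolerances above the accumulated roundoff level, Theorem~\ref{thm:main} answers Brand's question for the direct update, up to absolute constants. The worst-case loss of orthogonality since the last reorthogonalization is governed by three quantities: the number of updates, the squared norm of the new columns relative to the tolerance, and the growth of the middle singular values. Monitoring their product costs $O(r)$ operations per column, and no other rule is more than a constant factor better in the worst case. The dependence on the singular values makes the unprotected algorithm exponentially unstable in the rank, also in actual arithmetic.

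Two questions remain. First, the factor $n/N$ in the lower bound comes from rounding errors of one sign. We expect $\sqrt{n/N}$ for unbiased errors, but have not proved this. Second, we have not optimized the constants or tested the rule numerically. A practical implementation would need a realistic value for the product $C_1\eps$.

\end{document}
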